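# On batching interactive proofs for distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldreich and Rothblum (*ECCC*, TR25-200) gave an interactive proof of proximity for the claim that a distribution is supported on the graphs of $t$ polynomials of degree $d$ over a field $\mathcal F$. For proximity parameter $\epsilon$, their approach requires sending $\Theta(1/\epsilon)$ of these polynomials. We ask whether the polynomials can be batched, and find that the answer depends on the verifier's sample size and changes in jumps.

For every constant $r$, a verifier with $t^{1-1/r}\cdot\mathrm{poly}(d/\epsilon)\cdot\log t$ samples can be convinced by a prover that sends the equivalent of about $\epsilon^{-1/r}$ polynomials. A verifier with at most $t^{1-1/(r+1)}/10$ samples cannot be convinced by much less, even with private coins and any number of rounds. We prove this for $d\ge32r^2$, $\epsilon\in[1/t,1/3]$ and exponentially large fields (i.e., $\log|\mathcal F|\ge\mathrm{poly}(td)$). The bounds match up to a $\mathrm{poly}(\log\log|\mathcal F|)$ factor, and up to a constant factor when $r=1$.

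## Contents

1. Introduction
2. IPPs for distributions and their communication
3. The basic idea
4. Ramifications
   - 4.1 Making the protocol work with ordinary samples
   - 4.2 Showing that the prover cannot send much less

## 1 Introduction

In an *interactive proof of proximity* (IPP) *for distributions*, as defined by Chiesa and Gur [3], a verifier holds a small sample from an unknown distribution and talks to an untrusted prover. It should accept when the distribution has a given property, and reject when the distribution is far from it.

The main example of Goldreich and Rothblum [5] consists of the distributions supported on triples $(i,e,p_i(e))$, where $p_1,\dots,p_t$ are polynomials of degree $d$. Their verifier announces the index $i$ of each of its sample-points, receives $p_i$, and checks it against the rest of that point. They use $O(1/\epsilon^2)$ points, and $O(1/\epsilon)$ suffice. Any smaller order of magnitude would miss the faulty indices when these form an $O(\epsilon)$ fraction.

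So the verifier must *examine* $\Omega(1/\epsilon)$ indices. We ask whether it must also *receive* that many polynomials, or their equivalent in bits. Over large fields, the answer is a staircase:

| Verifier's sample size $t^a$ | Prover's communication, in polynomials |
|---|---|
| $0<a<1/2$ | $\Theta(\epsilon^{-1})$ |
| $1/2<a<2/3$ | $\widetilde\Theta(\epsilon^{-1/2})$ |
| $2/3<a<3/4$ | $\widetilde\Theta(\epsilon^{-1/3})$ |
| $\frac{r-1}{r}<a<\frac{r}{r+1}$ | $\widetilde\Theta(\epsilon^{-1/r})$ |

In this table, $\epsilon=t^{-\beta}$ and $32r^2\le d\le t^\beta$ for a sufficiently small $\beta=\beta(a)>0$, and $\log|\mathcal F|$ is a sufficiently large polynomial in $t$.

Thus, the protocol of [5], run with $O(1/\epsilon)$ points, stays optimal until the verifier has about $\sqrt t$ points. From there on, the cost is governed by the number $r$ of sample-points that share an index. Each such point pays for one stage of pruning the list of suspect indices, and no protocol can use it much better. The lower bound is unconditional. We do not know whether it holds for fields of polynomial size.

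**Brief credits.** The closest protocols are the batch proofs for unique witnesses of Reingold, Rothblum and Rothblum [11] and of Rothblum and Rothblum [12]. We use their loop of committing and pruning, with secret sample-points in place of the circuit that validates a witness. Hiding a sample-point among dummy ones follows Goldberg and Rothblum [4], and testing identity to a distribution described by the prover follows [3]. Our lower bound borrows the idea of restoring density from lifting theorems [7].

The communication lower bounds of [3] concern non-interactive and public-coin proofs, so they do not cover the protocol of [5]. Later work on distributions gives general protocols [8], lower bounds on the prover's samples [9], and constant-sample verifiers [2]. In the query model, lower bounds for many rounds are known under cryptographic assumptions [10] and, recently, unconditionally [1, 14]. We know of no earlier result that determines the cost of batching as a function of the sample size.

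**What follows.** Section 2 contains definitions and tools. Section 3 presents the protocol for an idealized verifier. Section 4 removes the idealization, proves the lower bound, and ends with the main theorem.

## 2 IPPs for distributions and their communication

Throughout, $n=|\mathcal F|$, logarithms are binary, and "polynomial" means a polynomial of degree at most $d$ over $\mathcal F$. The integer $r$ is a constant, on which hidden constants and exponents may depend. We call $\{i\}\times\mathcal F^2$ the $i$-th *block*, and call $e$ the *location* of the point $(e,v)$.

**Definition 1** (the property, following [5, Sec. 4.2]): *For polynomials $\overline p=(p_1,\dots,p_t)$, let $S_{\overline p}=\{(i,e,p_i(e)):i\in[t],\,e\in\mathcal F\}$. The property $\mathcal D'$ consists of all distributions supported on a subset of some $S_{\overline p}$.*

The total variation distance of $X$ from $\mathcal D'$ equals $\min_{\overline p}\Pr[X\notin S_{\overline p}]$. If it exceeds $\epsilon$, then $X$ is *$\epsilon$-far* from $\mathcal D'$.

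**Definition 2** (an $(s,c)$-IPP): *An $(s,c)$-IPP for $\mathcal D'$ is a protocol in which the verifier gets $s$ independent sample-points of $X$, the prover knows $X$, and the following hold.*

1. Completeness: *If $X\in\mathcal D'$, then the honest prover sends at most $c$ bits, and the verifier accepts with probability at least $2/3$.*
2. Soundness: *If $X$ is $\epsilon$-far from $\mathcal D'$, then no prover makes the verifier accept with probability above $1/3$.*

The transcript determines whose turn it is to speak. The verifier's coins and sample are private, and its messages may depend on both. We do not restrict the length of these messages, the number of rounds, or either party's computation.

Our protocol uses three published results. In the first two, $\mathcal L$ is a language of pairs $(y,x)$ in logspace-uniform NC. The verifier knows $y$ but not $x\in\{0,1\}^N$, "polylog" refers to $N+|y|$, and completeness is perfect.

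- **Proximity proofs for NC** [12]. For $1\le\Gamma\le N$, there is a public-coin protocol with $\Gamma\cdot\mathrm{polylog}$ communication, after which the verifier reads $(N/\Gamma)\cdot\mathrm{polylog}$ bits of $x$. If no $x'$ within Hamming distance $\Gamma$ of $x$ has $(y,x')\in\mathcal L$, then it rejects with probability at least $1/2$.
- **Reduction to a linear claim** [6]. There is a protocol with polylog communication in which the verifier, without reading $x$, rejects or outputs a claim $\lambda(x)=v$. Here $\lambda$ is a linear form over a field whose elements have polylog length. If $(y,x)\notin\mathcal L$, then it outputs a true claim with probability at most $1/2$.
- **Identity testing** [13]. Equality to a known distribution on $N$ elements can be distinguished from distance $\eta$ with $O(\sqrt N/\eta^2)$ samples and error $0.01$.

We also use standard *fingerprints*, which view an $N$-bit string as a list of coefficients over $\mathrm{GF}(2^\ell)$ and evaluate it at a random element. Two distinct strings collide with probability at most $N2^{-\ell}$.

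## 3 The basic idea

Suppose that the verifier can obtain $r$ points from one block. Formally, let $\pi$ be a distribution on blocks, and let $X_i$ and $X_i'$ be distributions on block $i$. An *ideal tuple* consists of $i\sim\pi$ and independent points $z_1\sim X_i$ and $z_2,\dots,z_r\sim X_i'$.

Let $\delta_i$ be the minimum, over polynomials $p$, of the probability that $X_i$ misses the graph of $p$. Call block $i$ *spread* if two independent points of $X'_i$ share their location with probability at most $1/(16d)$.

**Lemma 3** (batching with ideal tuples): *There is a protocol that uses $O(1/\epsilon)$ ideal tuples, in which the prover sends $(\epsilon^{-1/r}d\log n+\epsilon^{-1})\cdot\mathrm{polylog}(\epsilon^{-1}d\log n)$ bits, such that:*

1. *If all points lie in $S_{\overline p}$ and the prover knows $\overline p$, then the verifier accepts.*
2. *If $\mathbb E_{i\sim\pi}[\delta_i]\ge\epsilon/3$, then the probability that all tuples come from spread blocks and the verifier accepts is at most $0.01$.*

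**Proof:** The verifier draws $k=\lceil24/\epsilon\rceil$ tuples and announces their blocks. Encode each polynomial by $b=O(d\log n)$ bits, and let $\Gamma=\lceil bk^{1/r}\rceil$.

The parties keep a set of *live* tuples, initially all of them. Let $x$ denote the concatenation of the polynomials of the live tuples. The parties also keep a list of *claims* about individual bits of $x$, initially empty.

Stage $j=1,\dots,r$ goes as follows. If $j=r$ or at most $k^{1/r}$ tuples are live, then the prover sends $x$. The verifier accepts if and only if $x$ satisfies the claims and each polynomial passes through the $j$-th point of its tuple. Otherwise, the parties take three steps.

1. The verifier picks a fingerprint function of length $O(\Gamma\log(kb))$, and the prover sends the fingerprint of $x$.
2. The verifier reveals the $j$-th point of each live tuple.
3. The parties run the protocol of [12], with distance $\Gamma$, on the NC statement that $x$ has this fingerprint, satisfies the claims, and encodes polynomials through the revealed points. The prover supplies the bits that the verifier would read. If these are not rejected, then they become the new claims, and only the tuples they touch stay live.

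Each stage multiplies the number of live tuples by at most $k^{-1/r}\cdot\mathrm{polylog}$. This gives the communication bound, and completeness is immediate.

For soundness, Chebyshev's inequality shows that, with probability at least $1/2$, the $\delta_i$'s of the $k$ tuples sum to at least 1. Fix such blocks, and assume that they are all spread.

Let $p_i^*$ be a polynomial whose graph has maximal mass under $X_i'$, and let $x^*$ be the corresponding string for the live tuples. By Cauchy–Schwarz, any $d$ locations have mass at most $1/4$ under $X_i'$. Hence the graph of any other polynomial has mass at most $5/8$.

Call stage $j$ *good* if every fixed string that satisfies the claims is refuted by the $j$-th points with probability at least $3/8$. Stage 1 is good, since $1-1/e>3/8$. A later stage is good whenever $x^*$ violates its claims, because its points have not been used yet.

Consider a good stage that is not the last. With probability at least $0.9$, the fingerprint is injective on the ball of radius $\Gamma$ around $x^*$. Then at most one string in this ball matches the prover's message. With probability at least $3/8$, after Step 2 no string in the ball satisfies the statement. In that case, with probability at least $1/2$, either Step 3 rejects or one of the supplied bits disagrees with $x^*$, which makes the next stage good.

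A good last stage rejects with probability at least $3/8$. So the verifier rejects with probability $\Omega(1)$, and $O(1)$ sequential repetitions finish the proof. ∎

**Summary.** With $r$ points per block, about $\epsilon^{-1/r}$ polynomials' worth of bits suffice. For $r=1$, ordinary sample-points are ideal tuples and spread blocks are not needed. This case is the protocol of [5], and it is an $(O(1/\epsilon),O(\epsilon^{-1}d\log n))$-IPP.

## 4 Ramifications

Two matters remain.

1. A real verifier gets independent points rather than tuples, and a distribution in $\mathcal D'$ may have blocks that are not spread.
2. The protocol uses up a point at every stage. A better protocol might reuse points, for example by revealing them gradually or hiding them among fake ones.

### 4.1 Making the protocol work with ordinary samples

Here $r\ge2$. The parameters $m$ and $1/\eta$ are sufficiently large polynomials in $d/\epsilon$.

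**Describing the distribution.** The prover sends a fingerprint function on $\mathcal F^2$ and a list of at most $m$ distinct fingerprints for each block. These split block $i$ into *point cells*, one for each listed fingerprint, and a *rest cell* $R_i$. The prover also sends a distribution $\widehat X$ on the non-empty cells. The verifier tests that $X$ induces $\widehat X$, using $O(\sqrt{tm}/\eta^2)$ points. For soundness, we may now assume that the two are $\eta$-close.

The honest prover lists the $m$ most probable points of each block, or its entire support if that is smaller. Let $s$ be the verifier's total sample size. Using $O(\log(tms\log n))$ bits per fingerprint and per probability, the prover can ensure three things:

- The listed points have distinct fingerprints.
- The unlisted points in point cells have total mass at most $(ts)^{-3}$.
- The distribution $\widehat X$ is accurate to within $(ts)^{-3}$.

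These errors are too small to affect the verifier's sample, so we ignore them when arguing completeness.

Let $\widehat w_i$ be the mass of block $i$ under $\widehat X$. Call the block *wide* if $\widehat X(R_i)\ge\frac\epsilon{10}\max(\widehat w_i,1/t)$. The rest cells of the other blocks have total $X$-mass at most $\epsilon/5+\eta$. So, if $X$ is $\epsilon$-far from $\mathcal D'$, then one of the following holds.

- **Case 1.** Every $S_{\overline p}$ misses mass at least $\epsilon/3+\eta$ inside the point cells.
- **Case 2.** Every $S_{\overline p}$ misses mass at least $\epsilon/3+\eta$ inside the wide blocks.

The verifier runs one test for each case.

**Checking the point cells.** Let $u=\Theta(d/\epsilon)$. The verifier takes one sample-point, and draws $u-1$ further cells of the same block according to $\widehat X$. It sends all $u$ cells in random order, and the rest cells among them are discarded.

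The honest prover knows the point in each remaining cell. The parties apply [6] to the statement that these points lie on one polynomial, which is in NC by computing determinants. The prover splits the resulting linear claim into one summand per point. The verifier checks the sum, and also checks the summand of its own point unless that point was discarded.

Assume Case 1. At a cost of $\eta$, replace $X$ by the distribution that picks a cell by $\widehat X$ and then a point by $X$ conditioned on that cell (arbitrarily, if the cell has no mass). We may then imagine $u$ independent points from one block, of which the verifier holds a uniformly random one.

With probability at least $\epsilon/6$, the block is such that every polynomial misses conditional mass at least $\epsilon/6$ in its point cells. In such a block, as long as the affine space of consistent polynomials is non-empty, each new point shrinks it with probability at least $\epsilon/6$. It is empty after $d+2$ such steps, so the statement is false with probability at least $1/2$.

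The interaction is independent of which point the verifier holds. Hence a false summand is caught with probability at least $1/u$, and the test rejects with probability $\Omega(\epsilon/u)$. We repeat it $O(u/\epsilon)$ times.

**Producing tuples.** Let $W$ be the total $\widehat X$-mass of the wide blocks. If $W<\epsilon/3$, then Case 2 is impossible and the remaining test is skipped. Otherwise, let $\pi(i)=\widehat w_i/W$ for wide $i$.

We wish to draw $N=\mathrm{poly}(d/\epsilon)$ independent tuples in which $i\sim\pi$ and the $j$-th point follows $X$ conditioned on a set $E_{i,j}$. This set is either block $i$ or $R_i$. Note that $\pi(i)\ge\epsilon/(10t)$ and $\widehat X(E_{i,j})\ge\epsilon^2\pi(i)/30$.

The verifier creates $\Lambda=t\log t\cdot\mathrm{poly}(d/\epsilon)$ *slots*, with independent labels drawn from $\pi$. It rejects if some label $i$ occurs more than $2\Lambda\pi(i)$ times, which is unlikely by a Chernoff bound.

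Let $\mu\le1$ and $s_0=60\Lambda\mu/\epsilon^2$. For each $j\in[r]$, the verifier takes a fresh sample of size $\mathrm{Poisson}(s_0)$. It sends each point that falls in $E_{i,j}$ to at most one slot, choosing each slot labeled $i$ with probability $\mu/(s_0\widehat X(E_{i,j}))$. These probabilities sum to at most 1.

Each slot labeled $i$ thus receives, independently, $\mathrm{Poisson}(\mu\rho_{i,j})$ points from the $j$-th sample, where $\rho_{i,j}=X(E_{i,j})/\widehat X(E_{i,j})$. A slot is *full* if it receives a point from every sample. Let $\phi=(1-e^{-\mu})^r$. By concavity, a slot labeled $i$ is full with probability

$$\phi_i=\prod_j\bigl(1-e^{-\mu\rho_{i,j}}\bigr)\ \ge\ \phi\cdot\Bigl(1-\sum_j\max(0,1-\rho_{i,j})\Bigr).$$

The expectation of the last sum over $i\sim\pi$ is at most $\zeta=30r\eta/\epsilon^2$.

Choose $\mu$ so that $\Lambda\phi$ is a large constant times $1/\zeta^2$. The verifier rejects unless the number of full slots is $(1\pm\zeta)\Lambda\phi$. Otherwise, it reads one tuple from each of the first $N$ full slots.

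An honest prover passes this check with high probability, whereas the check fails with high probability if $\mathbb E_\pi[\phi_i]>(1+2\zeta)\phi$. If $\mathbb E_\pi[\phi_i]\le(1+2\zeta)\phi$, then the label of a full slot is $3\zeta$-close to $\pi$. The tuples are then $3\zeta N$-close to the desired ones, and we choose $\eta$ to make this small. The expected sample size is $rs_0\le t^{1-1/r}\log t\cdot\mathrm{poly}(d/\epsilon)$, and we cap it at a constant multiple of this.

**Checking the wide blocks.** Let $X_i$ and $X_i'$ be $X$ conditioned on block $i$ and on $R_i$, respectively. The verifier first draws $O(d/\epsilon)$ tuples whose points all come from $X_i'$. It rejects if, in any of them, the first two points share a location.

For an honest prover, each tuple causes rejection with probability $O(1/(\epsilon m))$, which is harmless for large $m$. Conversely, the verifier rejects with high probability unless the blocks that are not spread have $\pi$-mass at most a small constant times $\epsilon$.

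The parties then run Lemma 3 on fresh tuples. In Case 2, we have $\mathbb E_\pi[\delta_i]\ge\epsilon/3$, so the verifier rejects with high probability. Each of the constantly many error probabilities above can be made at most $0.01$.

**Summary.** We obtain an $(s,c)$-IPP for $\mathcal D'$ with $s=t^{1-1/r}\log t\cdot\mathrm{poly}(d/\epsilon)$ and

$$c=\bigl(\epsilon^{-1/r}d\log n+t\cdot\mathrm{poly}(d/\epsilon)\bigr)\cdot\mathrm{polylog}(\epsilon^{-1}td\log n).$$

The first term dominates when $\log n$ is a large enough polynomial in $td/\epsilon$.

### 4.2 Showing that the prover cannot send much less

We start with the intuition. Suppose that the prover sends $\Delta$ polynomials' worth of bits. A cheating prover invents polynomials for the faulty blocks and acts honestly. When a revealed point contradicts an invented polynomial, the cheater changes it. To stay consistent with the transcript, it also changes about $\Delta$ others, and it chooses them among blocks in which at least as many points have been revealed. After $r$ such generations, the lies sit in blocks where the verifier has no secret left. Only about $\Delta^r$ blocks are dangerous places for this process to start, so soundness requires $\Delta^r\gtrsim1/\epsilon$.

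A general verifier need not reveal any point explicitly. We therefore define a *referee* that decides when a point counts as revealed, and show that the cheater can emulate it.

**Conventions.** Assume that $d\ge32r^2$, that $\epsilon\in[1/t,1/3]$, and that $\log n\ge(td)^C$ for a large constant $C$. Fix an $(s,c)$-IPP with $s\le t^{r/(r+1)}/10$. We may assume that $c\le td\log n$.

Let $q$ be the largest even integer with $2rq+r\le d+1$, and set

$$K=\tfrac q4\log n,\qquad \theta=n^{1/(8rt)},\qquad \Delta=2(c+\log n)/K.$$

Then $K\ge2(r+1)\log n$ and $K=\Omega(d\log n)$. Call a quantity *moderate* if it is at most $(\log n)^{\mathrm{poly}(td)}$, and *negligible* if it is at most a moderate quantity divided by $\theta$. For large $C$, all negligible quantities below are less than $0.001$.

**A normal form.** Our distributions will give each block mass $1/t$. Some block then receives more than $r$ sample-points with probability at most $s^{r+1}/t^r\le0.01$. So we give the verifier exactly $r$ points from each block, and let it simulate its original sample, rejecting if it runs out. It first permutes the points of each block at random.

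After increasing $c$ by one, we may assume that there are always exactly $c$ rounds. Each consists of one prover bit followed by a verifier message, and the last message is the verdict.

Each block has $r$ *real* positions, which hold the verifier's points. It also has $r$ *spare* positions, which the verifier ignores. Let $Z=(z_a)$ assign a point to every position.

For a set $A$ of positions, define the experiment $Q^A$ as follows.

- Choose independent uniform polynomials $f=(f_1,\dots,f_t)$.
- For $a\in A$, choose $z_a$ uniformly on the graph of its block's polynomial. For $a\notin A$, choose $z_a$ uniformly in $\mathcal F^2$.
- Run the verifier against the honest prover for the uniform distribution on $S_f$.

If $A$ contains all real positions, then this is the *honest execution*.

Given $f$ and $Z$, a partial transcript $\tau$ has probability $\alpha_\tau(f)L_\tau(Z)$, where the factors account for the prover's and the verifier's messages, respectively. Both factors lie in $[0,1]$. The function $L_\tau$ is symmetric in the real positions of each block. Also, $\sum_\tau L_\tau(Z)\le2^c$, where the sum is over transcripts with a given number of messages.

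We need one fact about polynomials. Let $\kappa_a=n$ if $z_a$ lies on the graph of its block's polynomial, and $\kappa_a=0$ otherwise.

**Lemma 4** (points on dense polynomials look uniform): *Let $J$ be a set of blocks. For $i\in J$, let $f_i$ be independent and uniform among the polynomials through at most $r$ given points. Suppose that $g(f_J)\ge0$ satisfies $\mathbb E[g\mid f_S]\le2^{K|S|}\beta$ for all $S\subseteq J$ and all $f_S$. Then, for any set $N$ of positions in $J$ and uniform $Z_N$,*

$$\mathbb E_{Z_N}\Bigl|\mathbb E_f\Bigl[g\cdot\Bigl(\prod_{a\in N}\kappa_a-1\Bigr)\Bigr]\Bigr|\le 2^{2rt+2}\sqrt{d+1}\cdot n^{-1/4}\beta.$$

**Proof:** Write $\prod_{a\in N}\kappa_a-1$ as the sum of $\chi_{N'}=\prod_{a\in N'}(\kappa_a-1)$ over non-empty $N'\subseteq N$. Fix $N'$, and let $S$ be the set of its blocks. For suitable signs $\xi(Z_{N'})$, we have $\mathbb E_Z|\mathbb E_f[g\chi_{N'}]|=\mathbb E_f[g\Phi]$, where $\Phi(f_S)=\mathbb E_Z[\xi\chi_{N'}]$. By Hölder's inequality,

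$$\mathbb E[g\Phi]\le(\mathbb Eg)^{1-1/q}\,(\mathbb E[g\Phi^q])^{1/q}\le\beta\, n^{|S|/4}\,\|\Phi\|_q.$$

Expand $\Phi^q$ using $q$ independent copies of $Z_{N'}$, and condition on their $h=q|N'|$ locations. The conditional expectation has absolute value at most $2^h$. It vanishes if some location differs from all other locations in its block, including the given ones, because each block involves at most $2rq+r\le d+1$ locations.

Otherwise, at least $h/2$ of the locations repeat an earlier or given one. This has probability at most $2^h((d+1)/n)^{h/2}$. Hence $\|\Phi\|_q\le(4\sqrt{(d+1)/n})^{|N'|}$. Using $|S|\le|N'|$ and summing over $N'$ proves the lemma. ∎

**The referee.** The referee is a deterministic observer of $(\tau,f,Z)$. It keeps a set $U$ of *unpinned* blocks, initially $[t]$, a set $O$ of *opened* real positions, initially empty, and $r$ lists of blocks, initially empty. It uses two kinds of averages.

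- For a set $J$ of blocks, $\alpha[J]$ is the average of $\alpha_\tau(f)$ when the polynomials in $J$ are redrawn uniformly among those through the opened points.
- For a set $Y$ of real positions, $L[Y]$ is the average of $L_\tau(Z)$ when the points outside $Y$ are redrawn. They are drawn uniformly on the graph of $f_i$ if block $i$ is pinned, and uniformly in $\mathcal F^2$ otherwise.

Let $\mathrm{free}(I)$ be the set $J\subseteq I$ that maximizes $2^{K|J|}\alpha[J]$, with ties broken in a fixed way. This set satisfies

$$\alpha[J\setminus S]\le2^{K|S|}\alpha[J]\quad\text{for all }S\subseteq J.\tag{1}$$

In each round, the referee acts as follows, omitting Steps 2 and 3 in the last round.

1. After the prover's bit, it replaces $U$ by $\mathrm{free}(U)$. The blocks removed are *pinned*.
2. After the verifier's message, it picks the set $Y\supseteq O$ that maximizes the *score* $L[Y]\theta^{-|Y|}$.
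3. It opens the positions of $Y\setminus O$ one at a time, as described next.

Suppose that $a$ is the $\ell$-th position opened in block $i$. The referee appends $i$ to list $\ell$. For each dyadic interval of list indices that contains the new entry, of length $1,2,\dots,2^{\lceil\log t\rceil}$, let $I$ be the set of unpinned blocks listed so far in that interval. The entry is a *pivot* of the interval if $i\notin\mathrm{free}(I)$.

If the entry is a pivot of all these intervals, then the opening is *stuck*. Otherwise, its *repair set* is $\mathrm{free}(I)$ for the shortest interval of which it is not a pivot. Only after this choice is $a$ added to $O$.

Ties in Step 2 and the order in Step 3 are settled by fixed rules that look at blocks and points. They look at position names only if a point repeats.

**Records.** The *record* $\sigma$ of a moment lists the decisions made so far (pinned sets, opened positions, and repair sets or "stuck") and their rounds. It contains no field elements and has $O(t)$ non-trivial entries. So the number of possible records is moderate.

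The indicator that the record equals $\sigma$ factors as

$$\mathbf 1_\sigma=g_\sigma(\tau,f,Z_O)\cdot h_\sigma(\tau,Z,f_{[t]\setminus U}).$$

Here $g_\sigma$ checks the decisions made using $\mathrm{free}(\cdot)$, and $h_\sigma$ checks the choice and order of the opened positions. The factor $g_\sigma$ does not depend on the verifier's message in the current round.

Fix a record $\sigma$ of a moment after the verifier's message in some round, and let $\tau$ be the transcript without that message. Let $\overline L_\tau$ be the value of $L[O]$ at the end of the previous round, computed with the sets that $\sigma$ specifies. In the first round, let $\overline L_\tau=1$. The set of all real positions was a candidate in Step 2 of the previous round, so $h_\sigma=1$ implies

$$L_\tau(Z)\le n^{1/8}\,\overline L_\tau.\tag{2}$$

Note that $\overline L_\tau$ depends only on $\tau$, on opened points, and on pinned polynomials.

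Draw $f$ uniformly, draw $Z_O$ on its graphs, and give $\tau$ the weight $\alpha_\tau(f)\overline L_\tau$. The weights sum to 1, since they describe an interaction with a verifier whose other points were redrawn. Call the resulting distribution $\mathcal R_\sigma$. Under it, for every $J\subseteq U$, the conditional density of $f_J$ given everything else is $\alpha_\tau(f)/\alpha[J]$, relative to uniform polynomials through the opened points.

**Claim 5** (detaching points from polynomials): *Let $\sigma$ be the record just after a verifier's message, with $J=U$, or just after the choice of a repair set $J$. Let $A,A'\supseteq O$ differ only in blocks of $J$. Then the measures $\mathbf 1_\sigma Q^A$ and $\mathbf 1_\sigma Q^{A'}$ are negligibly close once $f_J$ is omitted from the outcome.*

**Proof:** By the triangle inequality, we may assume that $A'=A\setminus N$, where $N$ consists of all unopened positions of $A$ in $J$. The density of $Q^A$ relative to $Q^{A'}$ is $\prod_{a\in N}\kappa_a$. Summing over the verifier's last message and using (2), the distance is at most

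$$n^{1/8}\sum_\tau\mathbb E\Bigl[\overline L_\tau\cdot\Bigl|\mathbb E_{f_J}\Bigl[\alpha_\tau g_\sigma\cdot\Bigl(\prod_{a\in N}\kappa_a-1\Bigr)\Bigr]\Bigr|\Bigr],$$

where $f$ and $Z$ are drawn as in $Q^{A'}$. There, $Z_N$ is uniform and independent of the rest, and neither $\overline L_\tau$ nor $g_\sigma$ depends on it.

Since $g_\sigma=1$ implies (1), Lemma 4 applies with $g=\alpha_\tau g_\sigma$ and $\beta=\alpha[J]$. Finally, $\sum_\tau\mathbb E[\overline L_\tau\,\alpha[J]]=1$. So the distance is a moderate multiple of $n^{-1/8}$. ∎

**Claim 6** (few blocks are constrained): *In the honest execution, except with negligible probability, at most $\Delta$ blocks are pinned, and each dyadic interval of each list has at most $2\Delta$ pivots.*

**Proof:** Fix a record that pins $m>\Delta$ blocks, and fix the verifier's points and coins. At most $2^c$ transcripts remain possible.

When a set $S$ is pinned, we have $\alpha[U\setminus S]\ge2^{K|S|}\alpha[U]>0$. By Markov's inequality, given the transcript and the previously pinned polynomials, at most a $2^{-K|S|}$ fraction of the values of $f_S$ satisfy this. So the pinned polynomials lie in a fixed set of density at most $2^{c-Km}$.

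Conditioning on the verifier's points increases probabilities by a factor of at most $n^{rm}$. The record therefore has probability at most $2^{c-Km/2}\le1/n$, and a union bound over records gives the first part.

For the second part, write $D(J)=-\log\alpha[J]$. We first show that, except with negligible probability, at every opening all $J,J'\subseteq U$ satisfy

$$D(J)\le c+\log n,\qquad D(J)+D(J')\ge D(J\cup J')+D(J\cap J')-\log n.\tag{3}$$

Under $\mathcal R_\sigma$, the first inequality fails with probability at most $(2^{-c}/n)\sum_\tau\mathbb E[\overline L_\tau]\le1/n$.

For the second, condition on everything except $f_{J\cup J'}$. The ratio $\alpha[J]\alpha[J']/(\alpha[J\cup J']\alpha[J\cap J'])$ is the product of the densities of $f_{J\setminus J'}$ and $f_{J'\setminus J}$, divided by their joint density. Its expectation is at most 1, so it exceeds $n$ with probability at most $1/n$.

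By (2), passing to the honest execution with record $\sigma$ costs a factor of $n^{1/8}$. A union bound now gives (3).

Fix a dyadic interval. Let $P$ be the set of its pivots so far, excluding blocks that are ever pinned, and consider the potential

$$\Psi(P)=\min_{J'\subseteq P}\bigl(D(J')+K\,|P\setminus J'|\bigr).$$

It starts at zero, and messages never decrease it. Opening a position decreases it by at most $\log n$, and only if the position belongs to a block of $P$.

Suppose that $i$ has just joined $P$. Then $P\subseteq I$ and $i\notin J$, where $J=\mathrm{free}(I)$. For every $J'\subseteq P$, the maximality of $J$ gives $D(J\cup J')\ge D(J)+K|J'\setminus J|$. Together with (3), this yields

$$D(J')+K|P\setminus J'|\ \ge\ D(J\cap J')+K|P\setminus(J\cap J')|-\log n\ \ge\ \Psi(P\setminus\{i\})+K-\log n.$$

So, when the last pivot joins, $\Psi(P)\ge|P|\,(K-(r+1)\log n)\ge|P|K/2$. But $\Psi(P)\le D(P)\le c+\log n$, and hence $|P|\le\Delta$. The pinned blocks add at most $\Delta$ further pivots. ∎

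**The far distribution.** Choose a random set $B$ of $\lceil2\epsilon t\rceil\le3\epsilon t$ blocks and uniform polynomials $f$. Let $M=100r^2td$. For each block $i$, let $T_i$ consist of $M$ independent points, uniform in $\mathcal F^2$ if $i\in B$ and uniform on the graph of $f_i$ otherwise. The distribution $X$ picks a uniform block $i$ and a uniform entry of $T_i$.

Except with negligible probability, no $T_i$ has a repeated point. For $i\in B$, the probability that $d+2$ entries of $T_i$ lie on one polynomial is at most $M^{d+2}/n$. Hence $X$ is $\epsilon$-far from $\mathcal D'$, except with negligible probability.

At a cost of $0.01$, we assume that the verifier's $r$ points in each block are distinct entries of $T_i$. We call the other entries *decoys*, and fill the spare positions with any fixed choice of $r$ decoys per block.

**The cheating prover.** For now, suppose that the cheater is told the points that the referee opens. It can make the referee's other decisions itself.

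The cheater keeps a current value of $f$, which the referee also uses. It sends each bit with the conditional probability that the honest prover would use for this $f$. It also keeps a set of *dirty* blocks, initially $B$.

Suppose that a position $a$ is opened in a dirty block, with repair set $J$ and record $\sigma$. The cheater redraws $f_J$ with probability proportional to $\alpha_\tau g_\sigma$, among the polynomials through the previously opened points and $z_a$. (It gives up if there is no such choice.) It then marks all blocks of $J$ dirty. The redrawing leaves the record unchanged, because $J\subseteq U$.

A record *fails* if an opening in a dirty block is stuck, or if a dirty block with fewer than $r$ opened positions is pinned. Given $B$, the record determines both failure and the dirty blocks. Let $A(\sigma)$ consist of $O$ and all positions in blocks that are not dirty.

**Claim 7** (the invariant): *Fix $B$. For every non-failing record $\sigma$, the measure of the triples $(\tau,f,Z)$ with which the cheating execution reaches $\sigma$ is negligibly close to $\mathbf 1_\sigma Q^{A(\sigma)}$.*

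**Proof:** Initially the two measures are equal. Messages, decisions of the referee, and openings in blocks that are not dirty act identically on both, and do not change $A(\sigma)$.

A repair replaces $A$ by a set $A'$ that differs from it only in $J$. Within $J$, the set $A'$ consists of the previously opened positions and $a$. By Claim 5, the measures $\mathbf 1_\sigma Q^A$ and $\mathbf 1_\sigma Q^{A'}$ are negligibly close apart from $f_J$. Under the second measure, the conditional distribution of $f_J$ is exactly the one from which the cheater redraws it. The errors add up over a moderate number of records. ∎

Let $\sigma$ be a complete non-failing record. Then $A(\sigma)$ contains all real positions of the pinned blocks, and Claim 5 lets us add all positions of the unpinned blocks. Summing over $\sigma$, up to a negligible error,

$$\Pr[\text{the cheater is accepted}]\ \ge\ \Pr_{\rm honest}[\text{the verifier accepts and the record does not fail for }B].\tag{4}$$

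**Claim 8** (the cheater needs no help): *Except with negligible probability, as long as the record has not failed, the cheater can compute the opened points from $T_1,\dots,T_t$.*

**Proof:** Since $L_\tau$ is symmetric, the score in Step 2 is defined for any set of points with at most $r$ points per block. The cheater maximizes it over all such sets that are drawn from the $T_i$'s and contain the opened points.

The referee's maximum is positive. So the cheater gets the referee's answer unless, for some $Y\supseteq O$ and some non-empty set $N$ of decoys that fits alongside $Y$, the value $L[Y\cup N]$ is positive and at least $\theta L[Y]$.

Fix the record, $Y$, and the indices of $N$; there are moderately many choices. The helped execution never looks at decoys, so we may place $N$ in spare positions. The event does not involve $f_U$. By Claims 7 and 5, it suffices to bound its probability in $Q^{A'}$, where $A'$ is $A(\sigma)$ without the unopened positions of unpinned blocks.

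A pinned block that has room for a decoy is not dirty, since the record has not failed. Hence, in $Q^{A'}$, given $f$, the real points and $\tau$, the points of $N$ are distributed exactly like the redrawn points in the definition of $L[Y]$. So the conditional expectation of $L[Y\cup N]$ is $L[Y]$, and the event has probability at most $1/\theta$. ∎

**Counting the dangerous blocks.** Given a complete record, let $G_r=\emptyset$. For $\ell=r,\dots,1$, let $G_{\ell-1}$ consist of:

- the blocks of $G_\ell$ and the pinned blocks;
- the blocks whose $\ell$-th opening is stuck;
- the blocks whose $\ell$-th opening has a repair set that meets $G_\ell$.

Suppose that $B$ misses $G_0$. Then, by induction on time, every dirty block with $\ell$ opened positions lies outside $G_\ell$. Indeed, the repair set of its $\ell$-th opening misses $G_\ell$ and consists of blocks from list $\ell$, and the sets $G_\ell$ decrease with $\ell$. It follows that the record does not fail.

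Now assume the bounds of Claim 6. Each list has at most $2\Delta$ stuck openings, since these are pivots of the longest interval.

If block $i'$ lies in the repair set of another block $i$, then $i$ is a pivot of one half of a dyadic interval that contains $i'$. So, in each list, $i'$ lies in the repair sets of at most $4\Delta\lceil\log t\rceil$ other blocks. Therefore,

$$|G_{\ell-1}|\le(1+4\Delta\lceil\log t\rceil)\,|G_\ell|+3\Delta.$$

Thus $G_0$ is empty if $\Delta<1$, and $|G_0|=O(\Delta^r\log^{r-1}t)$ otherwise.

The honest execution is independent of $B$, so $B$ meets $G_0$ with probability at most $3\epsilon|G_0|$. By (4) and Claim 8, the cheater is accepted with probability at least $0.64-O(\epsilon\Delta^r\log^{r-1}t)$, where the last term is absent if $\Delta<1$. By soundness, this probability is at most $0.35$.

Hence $\Delta\ge1$ and $\Delta=\Omega(\epsilon^{-1/r}/\log^{1-1/r}t)$. The first inequality gives $c\ge\log n$, and so $c\ge\Delta K/4=\Omega(\Delta\cdot d\log n)$.

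**Putting the bounds together.** Combining this lower bound with the summaries of Sections 3 and 4.1 gives the following.

**Theorem 9** (main result): *For every integer $r\ge1$ there is a constant $C$ such that the following holds whenever $d\ge32r^2$, $\epsilon\in[1/t,1/3]$ and $\log|\mathcal F|\ge(td)^C$.*

1. *Every $(s,c)$-IPP for $\mathcal D'$ with $s\le t^{r/(r+1)}/10$ has*
$$c\ \ge\ \frac{\epsilon^{-1/r}\cdot d\log|\mathcal F|}{C\,(\log t)^{1-1/r}}.$$
2. *There is an $(s,c)$-IPP for $\mathcal D'$ with $s\le t^{(r-1)/r}\cdot(d/\epsilon)^C\log t$ and*
$$c\ \le\ \epsilon^{-1/r}\cdot d\log|\mathcal F|\cdot(\log\log|\mathcal F|)^C.$$
3. *For $C/\epsilon\le s\le\sqrt t/10$, the least achievable $c$ is $\Theta(\epsilon^{-1}\cdot d\log|\mathcal F|)$.*
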